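\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\eps{\varepsilon}
\def\M{\mathcal M}
\def\bt{\mathbf t}

\begin{document}

\title{Overlapping Concatenation and a Kingman Bound with Optimal Per-Hop Constant for Cascades of I.I.D.\ Fading Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $(\min,\times)$ network calculus of Al-Zubaidy, Liebeherr, and Burchard bounds delay and backlog across $N$ fading channels by applying the union bound once per hop. Each hop then contributes a factor that diverges as the load approaches capacity. We replace this step by a concatenation rule in which consecutive groups of nodes share one node. When the channel states are i.i.d.\ over time slots, the rule multiplies the known bound on the backlog tail by an explicit factor less than one for each pair of neighboring channels. Suppose further that the channels are independent and identically distributed, and that the traffic has a martingale envelope with burst $\sigma$ and rate at most the effective capacity at $\theta$. Then the end-to-end backlog satisfies
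\[
\Pr(B>\sigma+x)\le\Bigl(\frac{2e\theta x}{N-1}\Bigr)^{N-1}e^{-\theta x}
\qquad(N\ge2,\ \theta x>N-1),
\]
and similar bounds hold for delay and output. Fading distribution and load enter only through $\theta$, and the constant $2$ cannot be lowered. For constant-rate traffic and i.i.d.\ capacities of finite variance, we also show that the bound built from pairs is within a factor $O(\sqrt N)$ of the true tail as $x\to\infty$, and that the bounds built from longer groups recover the true backlog per hop as $N\to\infty$.
\end{abstract}

\section{Introduction}

To dimension a wireless path, one needs to know how much delay and backlog the fluctuations of its channels can cause. At a single link with i.i.d.\ arrivals $a$ and capacities $c$ per time slot, Kingman's inequality \cite{Kingman} gives a simple answer: if $E[e^{\theta(a-c)}]\le1$, the backlog exceeds $x$ with probability at most $e^{-\theta x}$. Nothing about the channel is needed beyond the number $\theta$. This paper develops a counterpart for a path of $N$ links.

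Our starting point is the analysis of Al-Zubaidy, Liebeherr, and Burchard \cite{ALB}. They describe each link by a queue whose capacity in a slot is $c=\log g(\gamma)$, where $\gamma$ is the signal-to-noise ratio (SNR). Their main theorem turns Mellin transforms of traffic and service into performance bounds. For $N$ identical channels that are independent from slot to slot, and traffic with burst $\sigma$ and rate $\rho$, it yields
\begin{equation}\label{eq:old}
\Pr(B(t)>\sigma+x)\le\frac{e^{-sx}}{(1-V(s))^N},
\qquad V(s)=E[e^{s(\rho-c)}],
\end{equation}
whenever $V(s)<1$. The denominator comes from summing over all ways of dividing a time interval among the nodes. Nearby divisions receive almost the same service, so the sum counts the same event many times. As the load approaches capacity, $1-V(s)$ tends to zero for all admissible $s$, and this loss is incurred at every hop.

We avoid the loss by concatenating groups of nodes that overlap. We show that the generating function of the Mellin transforms of a cascade is at most the product of those of two parts with one node in common, divided by that of the common node. This reduces a cascade to its neighboring pairs, and a pair can be evaluated exactly. The results are as follows.

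\begin{itemize}
\item For channel states that are i.i.d.\ over time, each neighboring pair improves Eq.~\eqref{eq:old} by an explicit factor $\kappa<1$, and delay and output bounds improve as well (Theorem~\ref{thm:main}). The channels may differ from each other and may be correlated within a slot.
\item For independent identical channels and $V(\theta)\le 1$, the resulting cost per hop satisfies $\kappa/(1-V(s))\le2\theta/(\theta-s)$, whatever the fading distribution. For traffic with a martingale envelope, this gives the bound in the abstract, and a backlog bound of
\[
\sigma+\bigl(2.68\,(N-1)+1.6\log(1/\eps)\bigr)/\theta
\]
at violation probability $\eps$ (Theorem~\ref{thm:kingman}). In Eq.~\eqref{eq:old}, the coefficient of $N/\theta$ tends to infinity in heavy traffic.
\item For constant-rate traffic and i.i.d.\ capacities of finite variance, the factor $\kappa$ is the exact correction per hop in the far tail, and the constant $2$ is optimal (Theorem~\ref{thm:tight}). In the same setting, longer groups give the exact backlog per hop of a long network (Theorem~\ref{thm:long}).
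\end{itemize}

The theorem in \cite{ALB} is stated for arbitrary dynamic servers. Our improvement requires independence between time slots, which is the channel model for which that paper evaluates its bounds.

Sec.~\ref{sec:related} reviews earlier work and Sec.~\ref{sec:model} fixes the model. Sec.~\ref{sec:calculus} proves the concatenation rule and the general bounds. Sec.~\ref{sec:identical} treats identical channels, including tightness and Rayleigh fading. Sec.~\ref{sec:cross} adds cross traffic, and Sec.~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

End-to-end bounds of the form~\eqref{eq:old} originate in the network calculus with moment generating functions of Chang \cite{Chang} and Fidler \cite{Fidler}. The version for fading channels in \cite{ALB} was extended to heterogeneous links by Petreska et al.\ \cite{Petreska} and to transient behavior by Champati, Al-Zubaidy, and Gross \cite{Champati}. These works rely on the union bound to combine nodes.

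At a single node, martingale methods dispense with the union bound; see Kingman \cite{Kingman} and Poloczek and Ciucu \cite{PC}. Bouillard \cite{Bouillard} brought them to tandem networks by applying Doob's inequality at one server and moment generating functions at the others. In the present model, this removes one of the $N$ factors in Eq.~\eqref{eq:old}. It is the closest earlier result that we know of, and the factor $\chi$ in Theorem~\ref{thm:main} is an instance of her idea. Our contribution concerns the other $N-1$ factors.

For tandems of queues with individual customers, Ganesh \cite{Ganesh} found the exponential decay rate of the sojourn time. Foss \cite{Foss} obtained exact asymptotics in a regime dominated by one large service time. Ciucu and Mehri \cite{CM} proved non-asymptotic bounds that are a polynomial times an exponential, so this shape is not new. Their coefficients come from integral inequalities that depend on the distributions, and they work out sharp closed forms for two queues with exponential service. Their model differs from ours, and neither result contains the other. Linear growth of the delay in long customer tandems is studied by Baccelli, Borovkov, and Mairesse \cite{BBM}.

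When the service processes are Brownian motions, a theorem of FitzGerald and Warren \cite{FW} identifies the total backlog with a maximum of $2^{N-1}$ sums of $N$ exponential variables. This suggested the form of Theorem~\ref{thm:kingman}, although our proof does not use it. We are not aware of an earlier bound that attains this constant per hop for general distributions.

Several of our tools are classical. Correcting a union bound along neighboring events is the idea of Hunter's inequality \cite{Hunter}, where the correction is additive. Our evaluation of a pair is Spitzer's identity \cite{Spitzer}, rewritten as an integral of Pollaczek type. The limiting value of $\kappa$ is a Pickands-type constant, and the case $N=2$ of Lemma~\ref{lem:exact} corresponds to Lemma~5.16 of Kabluchko and Wang \cite{KW}. Theorem~\ref{thm:long} uses the martingale method of Kesten \cite{Kesten} and the one-sided estimate of Maurer \cite{Maurer}.

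\section{Network Model}\label{sec:model}

\subsection{Service in the Bit Domain}

A flow traverses $N$ nodes with unlimited buffers, all empty at time $0$. Time is discrete. Let $A_n(\tau,t)$ and $D_n(\tau,t)$ be the arrivals and departures of the flow at node $n$ in $[\tau,t)$, with $A_{n+1}=D_n$ and $D_n(0,t)\le A_n(0,t)$. Put $A=A_1$ and $D=D_N$. The end-to-end backlog and delay are
\[
B(t)=A(0,t)-D(0,t),\qquad W(t)=\inf\{w\ge0:A(0,t)\le D(0,t+w)\}.
\]
Node $n$ has capacity $c_{n,i}=\log g_n(\gamma_{n,i})$ in slot $i$. Throughout the paper we assume:

\medskip
\noindent(C)\quad\emph{The vectors $(c_{1,i},\dots,c_{N,i})$, $i\ge0$, are i.i.d.\ and independent of the arrivals.}
\medskip

\noindent With $S_n(\tau,t)=\sum_{i=\tau}^{t-1}c_{n,i}$, each node is a dynamic server,
\begin{equation}\label{eq:server}
D_n(0,t)\ge\min_{0\le u\le t}\{A_n(0,u)+[S_n(u,t)]_+\}.
\end{equation}
The positive part lets us admit negative $c_{n,i}$, which arise with cross traffic.

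The service of the nodes $j,\dots,k$ is the $(\min,+)$ convolution
\[
S_{[j,k]}(\tau,t)=\min_{\tau=t_{j-1}\le t_j\le\dots\le t_k=t}\ \sum_{n=j}^kS_n(t_{n-1},t_n).
\]
We call such a sequence $(t_n)$ a \emph{path}. It assigns every slot of $[\tau,t)$ to one node. Iterating Eq.~\eqref{eq:server} gives $D(0,t)\ge\min_u\{A(0,u)+[S_{[1,N]}(u,t)]_+\}$. If we define
\[
Q(\tau,t)=\max_{0\le u\le\min(\tau,t)}\{A(u,t)-S_{[1,N]}(u,\tau)\},
\]
then for $\tau\le t$ and integers $w\ge0$,
\begin{equation}\label{eq:Q}
D(\tau,t)\le Q(\tau,t),\qquad B(t)\le Q(t,t),\qquad
\{W(t)>w\}\subset\{Q(t+w,t)>0\}.
\end{equation}
For the last relation, note that $A(0,t)>A(0,u)+[S_{[1,N]}(u,t+w)]_+$ forces $u<t$.

\subsection{Service in the SNR Domain}

Following \cite{ALB}, let $\mathcal S=e^S$ denote service in the SNR domain, and let $\M_X(s)=E[X^{s-1}]$ be the Mellin transform. We consider $s>0$ such that
\[
v_n=\M_{g_n(\gamma_n)}(1-s)=E[e^{-sc_{n,0}}]
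\]
is finite for all $n$. Suppressing $s$, we write
\[
Y_{[j,k]}=\mathcal S_{[j,k]}^{-s},\qquad Y_j=Y_{[j,j]},\qquad
M_{[j,k]}(m)=E[Y_{[j,k]}(0,m)].
\]
Thus $M_{[j,k]}(m)$ is the Mellin transform at $1-s$ of the service over $m$ slots.

\subsection{Traffic}

The arrivals are \emph{$(\sigma,\rho)$-bounded at $s$} \cite{Chang} if $E[e^{sA(\tau,t)}]\le e^{s(\sigma+\rho(t-\tau))}$ for all $\tau\le t$. They have a \emph{martingale envelope $(\sigma,\rho)$ at $s$} (cf.\ \cite{PC}) if, for every $t$, there is a nonnegative supermartingale $Z_0,\dots,Z_t$, independent of the channels, with
\[
E[Z_0]\le1,\qquad e^{s(A(t-m,t)-\sigma-\rho m)}\le Z_m\quad(0\le m\le t).
\]
The second property implies the first. It holds for leaky-bucket traffic, with $Z_m=1$, and for i.i.d.\ arrivals, with $\sigma=0$ and $e^{s\rho}=E[e^{sa}]$. A martingale envelope at $\theta$ is also one at each $s\in(0,\theta)$, because $Z_m^{s/\theta}$ is a supermartingale by Jensen's inequality.

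\section{Network Calculus with Overlapping Servers}\label{sec:calculus}

\subsection{Server Concatenation}

Let $\star$ denote the ordinary convolution of sequences on $\{0,1,\dots\}$. Define
\[
d_{[j,k]}(0)=1,\qquad d_{[j,k]}(m)=M_{[j,k]}(m)-v_jM_{[j,k]}(m-1)\quad(m\ge1).
\]
The generating function of $d_{[j,k]}$ is that of $M_{[j,k]}$ divided by $(1-zv_j)^{-1}$, the generating function of node $j$ alone.

\begin{lemma}\label{lem:overlap}
For $l\le j\le k$, the sequence $d_{[j,k]}$ is nonnegative, and
\[
M_{[l,k]}(m)\le(M_{[l,j]}\star d_{[j,k]})(m)\qquad\text{for all }m\ge0 .
\]
\end{lemma}

\begin{proof}
Set $\Delta(t,t)=1$ and, for $r<t$,
\begin{equation}\label{eq:Delta}
\Delta(r,t)=Y_{[j,k]}(r,t)-Y_j(r,r+1)\,Y_{[j,k]}(r+1,t).
\end{equation}
Every path on $[r+1,t)$ extends to a path on $[r,t)$ by assigning slot $r$ to node $j$. Hence $\Delta(r,t)\ge0$. This variable depends only on the slots in $[r,t)$, and by (C) its mean is $d_{[j,k]}(t-r)$. Telescoping gives
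\[
Y_{[j,k]}(u,t)=\sum_{r=u}^tY_j(u,r)\,\Delta(r,t).
\]
For $l=j$, take expectations to conclude. For $l<j$, use $\Delta\ge0$ to move the maximum inside the sum:
\begin{align*}
Y_{[l,k]}(0,m)
&=\max_{0\le u\le m}\ \sum_{r=u}^mY_{[l,j-1]}(0,u)\,Y_j(u,r)\,\Delta(r,m)\\
&\le\sum_{r=0}^m\ \max_{0\le u\le r}\bigl\{Y_{[l,j-1]}(0,u)\,Y_j(u,r)\bigr\}\,\Delta(r,m)
=\sum_{r=0}^mY_{[l,j]}(0,r)\,\Delta(r,m).
\end{align*}
The two factors of each summand depend on disjoint sets of slots, so the expectation factors.
\end{proof}

\subsection{The Mellin Transform of a Pair of Channels}

For neighboring nodes, define
\begin{equation}\label{eq:kappa}
\kappa_n(z)=\exp\Bigl(-\sum_{m\ge1}\frac{z^m}{m}\,
E\bigl[e^{-s\max\{S_n(0,m),\,S_{n+1}(0,m)\}}\bigr]\Bigr).
\end{equation}
For $z>0$ we have $\kappa_n(z)<1$, and truncating the series gives an upper bound. Below, $\eta$ is a standard Cauchy variable, with density $1/(\pi(1+\eta^2))$, and $E_\eta$ denotes the average over $\eta$.

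\begin{lemma}\label{lem:pair}
If $0\le z<1/\max(v_n,v_{n+1})$, then
\begin{equation}\label{eq:pair}
\sum_{m\ge0}z^mM_{[n,n+1]}(m)=\frac{\kappa_n(z)}{(1-zv_n)(1-zv_{n+1})}.
\end{equation}
Let $\omega=s(1+i\eta)/2$ and $\phi_n(\eta)=E[e^{-\omega c_{n,0}-\bar\omega c_{n+1,0}}]$. For $0\le z<1/\phi_n(0)$, a range that includes the previous one,
\begin{equation}\label{eq:cauchy}
\kappa_n(z)=\exp E_\eta\log|1-z\phi_n(\eta)| .
\end{equation}
\end{lemma}

\begin{proof}
Spitzer's identity \cite{Spitzer} states that a random walk $R$ with $R_0=0$ and $E[e^{s[R_1]_+}]<\infty$ satisfies
\[
\sum_{m\ge0}y^mE\bigl[e^{s\max_{0\le j\le m}R_j}\bigr]
=\exp\sum_{m\ge1}\frac{y^m}{m}E\bigl[e^{s[R_m]_+}\bigr]
\]
as power series in $y$. (It is usually written for characteristic functions. Each coefficient is an identity between finite measures, so real exponents are permitted.)

Take $R_j=S_{n+1}(0,j)-S_n(0,j)$, so that $S_{[n,n+1]}(0,m)=S_{n+1}(0,m)-\max_{j\le m}R_j$. Apply the identity with $y=zv_{n+1}$, under the law in which each slot is reweighted by $e^{-sc_{n+1,i}}/v_{n+1}$. In terms of the original law, the result is
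\[
\sum_{m\ge0}z^mM_{[n,n+1]}(m)
=\exp\sum_{m\ge1}\frac{z^m}{m}E\bigl[e^{-s\min\{S_n(0,m),\,S_{n+1}(0,m)\}}\bigr].
\]
Since $e^{-s\min(x,y)}=e^{-sx}+e^{-sy}-e^{-s\max(x,y)}$, Eq.~\eqref{eq:pair} follows, and all series converge in the stated range.

The characteristic function of the Cauchy distribution gives
\[
e^{-s\max(x,y)}=e^{-s(x+y)/2}e^{-s|x-y|/2}=E_\eta[e^{-\omega x-\bar\omega y}].
\]
So the expectation in Eq.~\eqref{eq:kappa} equals $E_\eta[\phi_n(\eta)^m]$. We have $|\phi_n(\eta)|\le\phi_n(0)\le\sqrt{v_nv_{n+1}}$. Summing the logarithmic series and taking real parts proves Eq.~\eqref{eq:cauchy}.
\end{proof}

For independent neighbors, $\phi_n(\eta)=\M_{g_n(\gamma_n)}(1-\omega)\,\M_{g_{n+1}(\gamma_{n+1})}(1-\bar\omega)$. Thus $\kappa_n$ is obtained from a single integral of the Mellin transforms along a vertical line.

\begin{corollary}\label{cor:cascade}
Define $h(m)$ by
\begin{equation}\label{eq:h}
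\sum_{m\ge0}z^mh(m)=\frac{\prod_{n=1}^{N-1}\kappa_n(z)}{\prod_{n=1}^N(1-zv_n)} .
\end{equation}
Then for all $m\ge0$,
\[
M_{[1,N]}(m)\ \le\ h(m)\ \le\sum_{m_1+\dots+m_N=m}v_1^{m_1}\cdots v_N^{m_N}.
\]
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:pair}, $d_{[n,n+1]}$ has generating function $\kappa_n(z)/(1-zv_{n+1})$. Hence
\[
h=M_{[1,1]}\star d_{[1,2]}\star\dots\star d_{[N-1,N]},
\]
and the first inequality follows by applying Lemma~\ref{lem:overlap} repeatedly. For a pair and $r<t$,
\[
Y_{[n,n+1]}(r,t)=\max\{Y_{n+1}(r,t),\ Y_n(r,r+1)Y_{[n,n+1]}(r+1,t)\}.
\]
Therefore $\Delta(r,t)\le Y_{n+1}(r,t)$ and $d_{[n,n+1]}(m)\le v_{n+1}^m$, which gives the second inequality.
\end{proof}

For identical channels, the rightmost expression is $\binom{N-1+m}{m}v^m$, the bound of \cite[Corollary~1]{ALB}.

\subsection{End-to-End Performance Bounds}

\begin{theorem}\label{thm:main}
Assume \textup{(C)}. Let the arrivals be $(\sigma,\rho)$-bounded at $s>0$, put $z=e^{s\rho}$, and suppose that $V_n=zv_n<1$ for all $n$. Set $\chi=1-V_1$ if $(\sigma,\rho)$ is a martingale envelope at $s$, and $\chi=1$ otherwise. Define
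\[
K=\chi\,\frac{\prod_{n=1}^{N-1}\kappa_n(z)}{\prod_{n=1}^N(1-V_n)} .
\]
Then the following hold for all $0\le\tau\le t$, $x\ge0$, and integers $w\ge0$.
\begin{itemize}
\item {\sc Output burstiness:} $\Pr\bigl(D(\tau,t)>\sigma+\rho(t-\tau)+x\bigr)\le Ke^{-sx}$.
\item {\sc Backlog:} $\Pr\bigl(B(t)>\sigma+x\bigr)\le Ke^{-sx}$.
\item {\sc Delay:} $\Pr\bigl(W(t)>w\bigr)\le\chi\,e^{s(\sigma-\rho w)}\sum_{m\ge w}z^mh(m)\le Ke^{s(\sigma-\rho w)}$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $Y,M,d,\Delta$ for the quantities of the group $[1,N]$. We show that for all $\tau,t\ge0$ and real $y$, with $m_0=[\tau-t]_+$,
\begin{equation}\label{eq:master}
\Pr(Q(\tau,t)>y)\le\chi\,e^{s(\sigma+\rho(t-\tau)-y)}\sum_{m\ge m_0}z^mM(m).
\end{equation}
The series converges by Corollary~\ref{cor:cascade}. The theorem then follows from Eq.~\eqref{eq:Q}, the bound $M\le h$, and Eq.~\eqref{eq:h}.

For $\chi=1$, Eq.~\eqref{eq:master} is the union bound over $u=\tau-m$ combined with Markov's inequality, as in \cite{ALB}.

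Given a martingale envelope, put $X_m=Z_{m+t-\tau}\,z^m\,Y(\tau-m,\tau)$ for $m_0\le m\le\tau$. Then
\[
e^{sQ(\tau,t)}\le e^{s(\sigma+\rho(t-\tau))}\max_mX_m .
\]
Consider the filtration generated by $Z_0,\dots,Z_{m+t-\tau}$ and the slots in $[\tau-m,\tau)$. By Eq.~\eqref{eq:Delta}, for $m>m_0$,
\[
X_m=Z_{m+t-\tau}\,z^me^{-sc_{1,\tau-m}}\,Y(\tau-m+1,\tau)+Z_{m+t-\tau}\,z^m\Delta(\tau-m,\tau).
\]
The first term has conditional mean at most $V_1X_{m-1}\le X_{m-1}$. The second is nonnegative, with mean at most $z^md(m)$. Hence every stopping time $T$ with values in $[m_0,\tau]$ satisfies
\[
E[X_T]\le z^{m_0}M(m_0)+\sum_{m>m_0}z^md(m)=(1-V_1)\sum_{m\ge m_0}z^mM(m).
\]
Stop when $X_m$ first exceeds $e^{s(y-\sigma-\rho(t-\tau))}$, or at $\tau$ if it never does. Markov's inequality gives Eq.~\eqref{eq:master}.
\end{proof}

For identical channels, replacing $\chi$ and all $\kappa_n$ by $1$ returns Eq.~\eqref{eq:old}. The new bound on the backlog tail is thus strictly smaller for every $N\ge2$ and every admissible $s$. The next section shows by how much.

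\section{Network Performance of Identical Channels}\label{sec:identical}

In this section all capacities have the distribution of a non-constant random variable $c$, and neighboring channels are independent. Put $V(\omega)=E[e^{\omega(\rho-c)}]$, and let $\kappa_s$ be the common value of $\kappa_n(e^{s\rho})$. Eq.~\eqref{eq:cauchy} becomes
\begin{equation}\label{eq:kappas}
\kappa_s=\exp E_\eta\log\Bigl(1-\bigl|V\bigl(s(1+i\eta)/2\bigr)\bigr|^2\Bigr),
\end{equation}
valid whenever $V(s/2)<1$. With a martingale envelope, the constant of Theorem~\ref{thm:main} is
\begin{equation}\label{eq:K}
K=\Bigl(\frac{\kappa_s}{1-V(s)}\Bigr)^{N-1}.
\end{equation}

\subsection{A Distribution-Free Bound}

Numerator and denominator in Eq.~\eqref{eq:K} both vanish in heavy traffic. Their ratio remains bounded.

\begin{lemma}\label{lem:two}
If $V(\theta)\le1$ and $0<s<\theta$, then $V(s)<1$ and
\[
\frac{\kappa_s}{1-V(s)}\le\frac{2\theta}{\theta-s}.
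\]
\end{lemma}

\begin{proof}
The first claim follows from strict convexity of $V$ and $V(0)=1$. By a change of units we may take $\theta=1$. Put $X=\rho-c$, $\alpha=s/2$, $\beta=1-s/2$, and $\xi=\alpha\eta$. Then $0<\alpha<\beta$, $\alpha+\beta=1$, and $\beta^2-\alpha^2=1-s$.

The Poisson integral formula for the upper half-plane gives $E_\eta\log(\xi^2+\beta^2)=2\log(\alpha+\beta)=0$. We may therefore divide by $\xi^2+\beta^2$ inside the logarithm in Eq.~\eqref{eq:kappas}. By Jensen's inequality and $1-|V|^2\le2(1-\operatorname{Re}V)$,
\begin{equation}\label{eq:jensen}
\kappa_s\le E_\eta\frac{1-|V(\alpha+i\xi)|^2}{\xi^2+\beta^2}
\le2\bigl(f(0)-E[e^{\alpha X}f(X)]\bigr),
\qquad f(y)=E_\eta\frac{\cos\xi y}{\xi^2+\beta^2}.
\end{equation}
Since $\xi$ has density $\alpha/(\pi(\xi^2+\alpha^2))$, partial fractions yield
\[
(1-s)f(y)=e^{-\alpha|y|}-\frac\alpha\beta e^{-\beta|y|}\ \ge\ e^{\alpha y}-\frac\alpha\beta e^{\beta y}.
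\]
The last step is an equality for $y\le0$. For $y>0$ it says that $\sinh(\beta y)/\beta\ge\sinh(\alpha y)/\alpha$, which holds because $\beta>\alpha$. Multiplying by $e^{\alpha y}$ and averaging over $y=X$, we get
\[
(1-s)E[e^{\alpha X}f(X)]\ge V(s)-\frac\alpha\beta V(1)\ge V(s)-\frac\alpha\beta .
\]
As $(1-s)f(0)=1-\alpha/\beta$, Eq.~\eqref{eq:jensen} gives $(1-s)\kappa_s\le2(1-V(s))$.
\end{proof}

\begin{theorem}\label{thm:kingman}
Assume \textup{(C)}, with identically distributed, non-constant capacities and independent neighboring channels. Let the arrivals have a martingale envelope $(\sigma,\rho)$ at $\theta>0$, where $E[e^{\theta(\rho-c)}]\le1$. Let $0\le\tau\le t$ and $x\ge0$, and let $w\ge0$ be an integer with $\rho w\ge\sigma+x$. Then each of
\[
\Pr\bigl(D(\tau,t)>\sigma+\rho(t-\tau)+x\bigr),\qquad\Pr\bigl(B(t)>\sigma+x\bigr),\qquad\Pr\bigl(W(t)>w\bigr)
\]
is at most
\[
\inf_{0<s<\theta}\Bigl(\frac{2\theta}{\theta-s}\Bigr)^{N-1}e^{-sx}.
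\]
In particular, for $N\ge2$ and $\theta x>N-1$, each is at most
\begin{equation}\label{eq:kingman}
\Bigl(\frac{2e\theta x}{N-1}\Bigr)^{N-1}e^{-\theta x}.
\end{equation}
For $0<\eps<1$, each is at most $\eps$ when $\theta x\ge2.68\,(N-1)+1.6\log(1/\eps)$.
\end{theorem}

\begin{proof}
The envelope is valid at every $s\in(0,\theta)$. Combine Theorem~\ref{thm:main}, Eq.~\eqref{eq:K}, and Lemma~\ref{lem:two}. For Eq.~\eqref{eq:kingman}, take $s=\theta-(N-1)/x$. For the last claim, take $s=5\theta/8$ and use $1.6\log(16/3)<2.68$.
\end{proof}

For $N=1$ this is Kingman's bound. The condition on $\rho$ says that it does not exceed the effective capacity $-\theta^{-1}\log E[e^{-\theta c}]$.

\subsection{Tightness for Small Violation Probabilities}

For lower bounds we use the following setting.

\medskip
\noindent(T)\quad\emph{The $c_{n,i}$ are i.i.d.\ over $n$ and $i$, nonnegative, with variance $\varsigma^2\in(0,\infty)$. Eq.~\eqref{eq:server} holds with equality. Traffic arrives at the constant rate $\rho=-\theta^{-1}\log E[e^{-\theta c}]$, for some $\theta>0$.}
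\medskip

\noindent Here $\sigma=0$, $V(\theta)=1$, and $\mu=V'(\theta)>0$. Since $V(\theta/2)<1$, Eq.~\eqref{eq:kappas} and bounded convergence show that $\kappa_s\to\kappa_\theta>0$ as $s\uparrow\theta$. We have $B(t)=Q(t,t)$. Reversing time and the order of the nodes shows that, as $t\to\infty$, $\Pr(B(t)>x)$ increases to $\Pr(B_N>x)$, where
\[
B_N=\sup_{m\ge0}L_N(m),\qquad L_N(m)=\rho m-S_{[1,N]}(0,m).
\]

We first show that Corollary~\ref{cor:cascade} is asymptotically exact on long intervals.

\begin{lemma}\label{lem:exact}
Assume \textup{(T)}, and let $s=\theta$ and $v=E[e^{-\theta c}]$. For fixed $N$ and $m\to\infty$,
\[
M_{[1,N]}(m)\sim h(m)\sim\kappa_\theta^{N-1}\binom{N-1+m}{m}v^m .
\]
\end{lemma}

\begin{proof}
The function $\kappa_n(z)$ is analytic in the disc $|z|<1/\phi_n(0)$. This disc contains $1/v$, since $\phi_n(0)/v=V(\theta/2)^2<1$. The only singularity of Eq.~\eqref{eq:h} in the disc is a pole of order $N$ at $1/v$, which gives the asymptotics of $h$. It remains to bound $M_{[1,N]}(m)$ from below.

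For a path $\bt=(t_0,\dots,t_N)$ on $[0,m)$, write
\begin{equation}\label{eq:cost}
S(\bt)=\sum_{n=1}^NS_n(t_{n-1},t_n)=S_N(0,m)+\sum_{n=1}^{N-1}\bigl(S_n(0,t_n)-S_{n+1}(0,t_n)\bigr).
\end{equation}
Let $\bt^*$ be the lexicographically first minimizer, and let $P_\bt$ be the law with density $e^{-\theta S(\bt)}/v^m$. Then
\begin{equation}\label{eq:planted}
M_{[1,N]}(m)=v^m\sum_\bt P_\bt(\bt^*=\bt).
\end{equation}
Under $P_\bt$ the capacities remain independent. Those off the path keep their law. Those on the path are distributed as a variable $\tilde c$ with finite variance and $E\tilde c<Ec$.

Put $J=\lceil m^{3/4}\rceil$. All but a vanishing fraction of the $\binom{N-1+m}{m}$ paths have $t_n-t_{n-1}\ge2J$ for every $n$. Fix such a path. Let $G_1$ be the event that, for all $1\le n<N$ and $1\le j\le J$,
\[
S_{n+1}(t_n-j,t_n)>S_n(t_n-j,t_n),\qquad S_n(t_n,t_n+j)\ge S_{n+1}(t_n,t_n+j).
\]
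These $2(N-1)$ families of conditions involve disjoint sets of slots. Each concerns a random walk $R$ whose steps are distributed as $c-\tilde c$, with $c$ and $\tilde c$ independent. The Sparre Andersen formulas \cite[Ch.~XII.7]{Feller} state that
\begin{align*}
\Pr(R_j>0\text{ for all }j\ge1)&=\exp\Bigl(-\sum_{j\ge1}\Pr(R_j\le0)/j\Bigr),\\
\Pr(R_j\ge0\text{ for all }j\ge1)&=\exp\Bigl(-\sum_{j\ge1}\Pr(R_j<0)/j\Bigr).
\end{align*}
Splitting according to which term attains the maximum, we find
\[
v^{-j}E\bigl[e^{-\theta\max\{S_1(0,j),S_2(0,j)\}}\bigr]=\Pr(R_j\le0)+\Pr(R_j<0).
\]
So the product of the two Sparre Andersen probabilities is $\kappa_\theta$, and $P_\bt(G_1)\ge\kappa_\theta^{N-1}$.

Let $G_2$ be the event that every $S_n(a,b)$ with $0\le a\le b\le m$ is within $m^{2/3}$ of its $P_\bt$-mean. Kolmogorov's inequality gives $P_\bt(G_2)\to1$, uniformly in $\bt$.

Suppose $G_1\cap G_2$ occurs, and let $\bt'$ be another path. If $|t_n'-t_n|>J$ for some $n$, the two paths assign more than $J$ slots to different nodes. Then, for large $m$,
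\[
S(\bt')-S(\bt)\ge(Ec-E\tilde c)J-2Nm^{2/3}>0 .
\]
Otherwise Eq.~\eqref{eq:cost} and $G_1$ give $S(\bt')\ge S(\bt)$, with strict inequality if some $t'_n<t_n$. Hence $\bt^*=\bt$. Thus $P_\bt(\bt^*=\bt)\ge\kappa_\theta^{N-1}-o(1)$, and Eq.~\eqref{eq:planted} completes the proof.
\end{proof}

\begin{theorem}\label{thm:tight}
Assume \textup{(T)} and $N\ge2$.
\begin{itemize}
\item[\textup{(a)}] The backlog bound $\Psi(x)=\inf_{0<s<\theta}e^{-sx}\bigl(\kappa_s/(1-V(s))\bigr)^{N-1}$ of Theorem~\ref{thm:main} satisfies
\[
\limsup_{x\to\infty}\frac{\Psi(x)}{\Pr(B_N>x)}\le e^{1+\theta\rho}\sqrt{N-1}.
\]
\item[\textup{(b)}] Fix any capacity distribution allowed by \textup{(T)} and any $0<C<2$. If $2$ is replaced by $C$ in Eq.~\eqref{eq:kingman}, the backlog bound fails for some $\theta$, $N$, $x$, and $t$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Under the exponential change of measure at $\theta$, a walk with steps $\rho-c$ becomes a walk $\tilde T$ with drift $\mu>0$. Its steps are at most $\rho$, so it passes each level $y\ge0$ with an overshoot of at most $\rho$. Changing measure at that passage time gives $\Pr(B_1>y)\ge e^{-\theta(y+\rho)}$.

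A path may continue at node $N$ after time $m$. Hence $B_N$ is at least $L_N(m)$ plus an independent copy of $B_1$, and
\[
\Pr(B_N>x)\ge e^{-\theta(x+\rho)}\,E\bigl[e^{\theta L_N(m)};\,L_N(m)\le x\bigr].
\]
Fix $0<\lambda<1$ and take $m=\lfloor\lambda x/\mu\rfloor$. By Lemma~\ref{lem:exact}, $E[e^{\theta L_N(m)}]\sim(\kappa_\theta m)^{N-1}/(N-1)!$. Summing over paths and using the law of large numbers,
\[
E\bigl[e^{\theta L_N(m)};\,L_N(m)>x\bigr]\le\binom{N-1+m}{m}\Pr(\tilde T_m>x)=o(x^{N-1}).
\]
Letting $\lambda\uparrow1$, we obtain
\begin{equation}\label{eq:lower}
\liminf_{x\to\infty}\frac{\Pr(B_N>x)}{x^{N-1}e^{-\theta x}}
\ge\frac{e^{-\theta\rho}}{(N-1)!}\Bigl(\frac{\kappa_\theta}{\mu}\Bigr)^{N-1}
\ge\frac{e^{-1-\theta\rho}}{\sqrt{N-1}}\Bigl(\frac{e\kappa_\theta}{\mu(N-1)}\Bigr)^{N-1},
\end{equation}
where we used $n!\le e\sqrt n\,(n/e)^n$. The choice $s=\theta-(N-1)/x$ gives
\[
\Psi(x)\le(1+o(1))\Bigl(\frac{e\kappa_\theta x}{\mu(N-1)}\Bigr)^{N-1}e^{-\theta x},
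\]
which proves (a).

(b) Let $\theta\downarrow0$. As $\omega\to0$ with $\operatorname{Re}\omega\ge0$, we have $\log E[e^{-\omega c}]=-\omega Ec+\varsigma^2\omega^2/2+o(|\omega|^2)$. Also $E\tilde c=Ec-\varsigma^2\theta+o(\theta)$. It follows that
\[
\rho=Ec-\varsigma^2\theta/2+o(\theta),\qquad\mu=\rho-E\tilde c\sim\varsigma^2\theta/2,
\]
and, for each fixed $\eta$,
\[
\frac{1-|V(\theta(1+i\eta)/2)|^2}{\varsigma^2\theta^2}\longrightarrow\frac{1+\eta^2}{4}.
\]
The left side is smallest at $\eta=0$, so it exceeds $1/8$ for all $\eta$ once $\theta$ is small. Since $E_\eta\log((1+\eta^2)/4)=0$, Fatou's lemma in Eq.~\eqref{eq:kappas} gives $\liminf\kappa_\theta/(\varsigma^2\theta^2)\ge1$. Hence $\liminf\kappa_\theta/(\theta\mu)\ge2$.

Choose $\theta$ with $\kappa_\theta/(\theta\mu)>C$, and then $N$ so large that $(\kappa_\theta/(C\theta\mu))^{N-1}>e^{1+\theta\rho}\sqrt{N-1}$. By Eq.~\eqref{eq:lower}, the modified bound fails for $B_N$ at large $x$, and therefore for $B(t)$ at large $t$.
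\end{proof}

\subsection{Tightness for Long Networks}

For fixed $\eps$ and $N\to\infty$, we do not claim that pairs give the exact backlog, or that the coefficient $2.68$ is optimal. Longer groups do recover the exact growth rate. Under (T), define for $0<s<\theta$
\[
K_k(s)=(1-V(s))\sum_{m\ge0}E[e^{sL_k(m)}].
\]
Thus $K_1=1$ and $K_2(s)=\kappa_s/(1-V(s))$.

\begin{theorem}\label{thm:long}
Assume \textup{(T)}. For all $N\ge1$, $k\ge2$, $0<s<\theta$, and $x\ge0$,
\begin{equation}\label{eq:blocks}
\Pr(B_N>x)\le K_k(s)^{\lceil(N-1)/(k-1)\rceil}e^{-sx}.
\end{equation}
For fixed $0<\eps<1$, the quantile $b_N^\eps=\inf\{x:\Pr(B_N>x)\le\eps\}$ satisfies
\[
\lim_{N\to\infty}\frac{b_N^\eps}{N}=\ell,\qquad\text{where }\ 
\ell=\inf_{k\ge2}\ \inf_{0<s<\theta}\frac{\log K_k(s)}{s(k-1)}.
\]
\end{theorem}

\begin{proof}
Eq.~\eqref{eq:master} gives $\Pr(B_N>x)\le K_N(s)e^{-sx}$. The sequence $K_N$ is nondecreasing, and Lemma~\ref{lem:overlap} gives $K_{j+k-1}\le K_jK_k$. This proves Eq.~\eqref{eq:blocks}, and with it $\limsup b_N^\eps/N\le\ell$.

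For the converse we need concentration of $F=S_{[1,N]}(0,m)$. Let $F_i$ be the value of $F$ when all capacities in slot $i$ are set to zero. Then $0\le F-F_i\le c_{n,i}$, where $n$ is the node that the first minimizing path for $F_i$ assigns to slot $i$. Both $F_i$ and $n$ are determined by the other slots. Let $\mathcal F_i$ be generated by the slots up to $i$, and put $\zeta_i=E[F-F_i\mid\mathcal F_i]$. The martingale differences of $F$ are $\zeta_i-E[\zeta_i\mid\mathcal F_{i-1}]$, with $\zeta_i\ge0$ and $E[\zeta_i^2\mid\mathcal F_{i-1}]\le Ec^2$. Using $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we conclude that
\begin{equation}\label{eq:conc}
\operatorname{Var}L_N(m)\le mEc^2,\qquad
E[e^{sL_N(m)}]\le\exp\bigl(sE[L_N(m)]+s^2mEc^2/2\bigr).
\end{equation}

Next put $r=\theta/2$. Summing over paths gives
\[
E[e^{rL_N(m)}]\le\binom{N-1+m}{m}V(r)^m\le\bigl(1-\sqrt{V(r)}\bigr)^{-N}V(r)^{m/2}.
\]
So there is a constant $\lambda$, independent of $N$, such that $E[e^{rL_N(m)}]\le V(r)^{m/4}$ for $m>\lambda N$. For $0<s\le r$, Jensen's inequality then bounds $\sum_{m>\lambda N}E[e^{sL_N(m)}]$ by a constant $C_s$ independent of $N$.

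Let $e_N=\max_{m\le\lambda N}E[L_N(m)]\ge0$. By the definition of $\ell$ and Eq.~\eqref{eq:conc},
\[
s(N-1)\ell\le\log K_N(s)\le se_N+s^2\lambda NEc^2/2+\log(\lambda N+1+C_s).
\]
Divide by $sN$, let $N\to\infty$, and then let $s\downarrow0$. This gives $\liminf e_N/N\ge\ell$. Finally, Chebyshev's inequality at the maximizing $m$ gives $b_N^\eps\ge e_N-O(\sqrt N)$.
\end{proof}

\subsection{Rayleigh Channels and a Numerical Example}

For Rayleigh fading with average SNR $\bar\gamma$ and $g(\gamma)=1+\gamma$, the Mellin transform computed in \cite{ALB} gives
\[
V(\omega)=e^{\omega\rho}\,e^{1/\bar\gamma}\,\bar\gamma^{-\omega}\,\Gamma(1-\omega,1/\bar\gamma),
\]
where $\Gamma$ is the upper incomplete Gamma function. Inserting this in Eq.~\eqref{eq:kappas} evaluates Theorem~\ref{thm:main}. Theorem~\ref{thm:kingman} needs only the positive root $\theta$ of $V(\theta)=1$.

To compare with earlier bounds, consider constant-rate traffic with spare capacity $\delta=Ec-\rho$. Jensen's inequality gives $1-V(s)\le s\delta\le\theta\delta$ for $0<s<\theta$. If $\theta\delta\le1$, the backlog bound obtained from Eq.~\eqref{eq:old} at violation probability $\eps$ is therefore at least
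\[
\frac1\theta\Bigl(N\log\frac1{\theta\delta}+\log\frac1\eps\Bigr).
\]
Using Doob's inequality at one node replaces $N$ by $N-1$. Since $\theta\delta\sim2\delta^2/\varsigma^2$ as $\delta\to0$, for $N\ge2$ both bounds exceed that of Theorem~\ref{thm:kingman} by a factor that tends to infinity in heavy traffic.

For instance, let $N=10$ and $\eps=10^{-4}$. Eq.~\eqref{eq:kingman} gives a backlog bound of $37.3/\theta$ at every load. At $\theta\delta=10^{-3}$, the two earlier bounds are at least $78/\theta$ and $71/\theta$.

\section{Cascades With Cross Traffic}\label{sec:cross}

Suppose that in slot $i$, node $n$ also receives an amount $a^{\rm c}_{n,i}$ of cross traffic, which leaves the network after that node. Each node is work-conserving, with capacity $\log g_n(\gamma_{n,i})\ge0$, and may divide its service between the flows in any way.

\begin{corollary}\label{cor:cross}
If the vectors $(\gamma_{n,i},a^{\rm c}_{n,i})_{1\le n\le N}$ are i.i.d.\ over $i$ and independent of the through flow, then Theorem~\ref{thm:main} applies to the through flow with $c_{n,i}=\log g_n(\gamma_{n,i})-a^{\rm c}_{n,i}$. If, in addition, all these variables are independent, their laws and the function $g$ are the same at all nodes, and $c_{n,i}$ is not constant, then Theorem~\ref{thm:kingman} applies, with the condition on $\rho$ reading
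\[
e^{\theta\rho}\,E[e^{\theta a^{\rm c}}]\,\M_{g(\gamma)}(1-\theta)\le1 .
\]
\end{corollary}

\begin{proof}
Only Eq.~\eqref{eq:server} needs to be checked, and this is the usual argument for leftover service \cite{Fidler}. Let $u\le t$ be the last time at which node $n$ is empty, so that $D_n(0,u)=A_n(0,u)$. The node uses its full capacity during $[u,t)$, and the cross traffic takes no more of it than the amount that arrives during $[u,t)$. Hence $D_n(u,t)\ge S_n(u,t)$. Since also $D_n(u,t)\ge0$, Eq.~\eqref{eq:server} holds.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

When channel states are i.i.d.\ over time, a cascade can be analyzed through overlapping pairs of nodes, at the cost of one integral per pair. For independent identical channels and traffic with a martingale envelope, this extends Kingman's bound to $N$ hops, with an optimal constant per hop that depends on neither the load nor the fading distribution. Three questions remain open here: whether the factor $\sqrt{N-1}$ in Theorem~\ref{thm:tight} can be removed, what the best distribution-free coefficient of $N/\theta$ is at a fixed violation probability, and what replaces Lemma~\ref{lem:two} when fading is correlated in time.

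\begin{thebibliography}{99}

\bibitem{ALB} H.~Al-Zubaidy, J.~Liebeherr, and A.~Burchard. A network calculus approach for the analysis of multi-hop fading channels. arXiv:1207.6630, 2012.

\bibitem{BBM} F.~Baccelli, A.~Borovkov, and J.~Mairesse. Asymptotic results on infinite tandem queueing networks. \emph{Probab. Theory Related Fields}, 118, 2000.

\bibitem{Bouillard} A.~Bouillard. Stochastic network calculus with localized application of martingales. arXiv:2211.05657, 2022.

\bibitem{Champati} J.~P. Champati, H.~Al-Zubaidy, and J.~Gross. Transient delay bounds for multi-hop wireless networks. arXiv:1806.03328, 2018.

\bibitem{Chang} C.-S. Chang. \emph{Performance Guarantees in Communication Networks}. Springer, 2000.

\bibitem{CM} F.~Ciucu and S.~Mehri. On the distribution of sojourn times in tandem queues. \emph{ACM Sigmetrics}, 2025. See also: Poly-exp bounds in tandem queues, arXiv:2304.10162.

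\bibitem{Feller} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley, 1971.

\bibitem{Fidler} M.~Fidler. An end-to-end probabilistic network calculus with moment generating functions. In \emph{Proc. IEEE IWQoS}, pages 261--270, 2006.

\bibitem{FW} W.~FitzGerald and J.~Warren. Point-to-line last passage percolation and the invariant measure of a system of reflecting Brownian motions. arXiv:1904.03253, 2019.

\bibitem{Foss} S.~G. Foss. On the exact asymptotics for the stationary sojourn time distribution in a tandem of queues with light-tailed service times. arXiv:0909.0725, 2009.

\bibitem{Ganesh} A.~J. Ganesh. Large deviations of the sojourn time for queues in series. \emph{Ann. Oper. Res.}, 79, 1998.

\bibitem{Hunter} D.~Hunter. An upper bound for the probability of a union. \emph{J. Appl. Probab.}, 13:597--603, 1976.

\bibitem{KW} Z.~Kabluchko and Y.~Wang. Limiting distribution for the maximal standardized increment of a random walk. arXiv:1211.3301, 2012.

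\bibitem{Kesten} H.~Kesten. On the speed of convergence in first-passage percolation. \emph{Ann. Appl. Probab.}, 3:296--338, 1993.

\bibitem{Kingman} J.~F.~C. Kingman. A martingale inequality in the theory of queues. \emph{Proc. Cambridge Philos. Soc.}, 60:359--361, 1964.

\bibitem{Maurer} A.~Maurer. A bound on the deviation probability for sums of non-negative random variables. \emph{J. Inequal. Pure Appl. Math.}, 4(1), 2003.

\bibitem{Petreska} N.~Petreska, H.~Al-Zubaidy, R.~Knorr, and J.~Gross. Bound-based power optimization for multi-hop heterogeneous wireless industrial networks under statistical delay constraints. arXiv:1608.02191, 2016.

\bibitem{PC} F.~Poloczek and F.~Ciucu. Scheduling analysis with martingales. \emph{Performance Evaluation}, 79:56--72, 2014.

\bibitem{Spitzer} F.~Spitzer. A combinatorial lemma and its application to probability theory. \emph{Trans. Amer. Math. Soc.}, 82:323--339, 1956.

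\end{thebibliography}

\end{document}
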